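# Mesh-independent Monte Carlo for the three-dimensional Allen–Cahn field with an explicit normalizing flow

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a random field is simulated on a mesh, the cost of an independent configuration usually grows much faster than the number $N$ of mesh points. Normalizing flows can avoid this slowdown if the field has a density with respect to a Gaussian base measure. The equilibrium measure of the three-dimensional stochastic Allen–Cahn equation, the $\Phi^4_3$ measure, is instead singular with respect to its free field. Here we construct a flow that samples it at an acceptance rate independent of the mesh. The flow consists of coupling layers in a wavelet basis, each given by an explicit monotone cubic polynomial, and it costs $N\,\mathrm{polylog}\,N$ operations. Its Kullback–Leibler error per unit volume is bounded uniformly in the mesh and the volume, for every coupling and mass, including the double-well regime. At fixed volume, fitting a mesh-independent number of coarse variables brings the acceptance rate arbitrarily close to one. Combined with local moves, and with no training, the flow samples to any fixed accuracy in quasi-linear time.

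## I. Introduction

Monte Carlo calculations for a field theory must be repeated on finer and finer meshes. Local Markov chain Monte Carlo (MCMC) algorithms slow down along the way, because the correlation length spans more and more mesh points. Removing this critical slowing down is a principal reason for using normalizing flows as proposals [1]. Whether flows achieve it has mostly been studied numerically, with mixed findings [2, 3].

Gabrié, Rotskoff and Vanden-Eijnden [4] identified what is needed: the target must keep a density with respect to the proposal in the continuum limit. For the stochastic Allen–Cahn equation on an interval they arranged this with an *informed* Gaussian base measure, which has the correct short-scale correlations. Their trained map moved the low frequencies into the two wells and left the high frequencies almost unchanged.

This remedy is unavailable in three dimensions, where the limiting measure is singular with respect to the free field [5, 6]. The map must then correct every scale, and the sum of its errors over a diverging number of variables must stay bounded. The purpose of this paper is to show that a simple map does this. The main results are:

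- **An explicit flow.** We give a closed formula for a globally invertible coupling flow. The map, its inverse and its Jacobian cost $O(N\log^8N)$ operations.
- **A mesh-independent error bound.** Given the field down to length $2^{-K}$, the flow generates all finer scales with Kullback–Leibler (KL) error $O(K^22^{-K})$ per unit volume (Theorem 2).
- **Sampling in quasi-linear time.** At fixed physical volume, an algorithm with no training reaches total variation error $\varepsilon$ in $\mathrm{poly}(1/\varepsilon)\,N\log^8N$ operations (Theorem 4).

The analysis also shows which parts of the problem require learning:

- A flow that leaves the finest scale of the base unchanged has vanishing acceptance rate (Proposition 1).
- The fine layers need no data. They involve neither the mass nor its logarithmically divergent renormalization, and they remain valid in an external field.

The proofs use two classical correlation inequalities and integration by parts. Theorem 4 also uses the log-Sobolev inequality of Ref. [7].

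## II. Design Challenges in Three Dimensions

*Field system.* Let $L\ge1$ be a power of two and $J\ge2$. The mesh is $(2^{-J}\mathbb Z/L\mathbb Z)^3$, with $N=(2^JL)^3$ points. We write $\int$ for $2^{-3J}\sum_x$ and $\Delta$ for the nearest-neighbor Laplacian. The base measure $\nu_{\rm B}$ is the centered Gaussian with covariance $\Gamma=(1-\Delta)^{-1}$.

Let $H_r$ be the monic Hermite polynomials. If a linear functional $X$ of the field has variance $\sigma^2$ under $\nu_{\rm B}$, its Wick powers are ${:}X^r{:}=\sigma^rH_r(X/\sigma)$. For $\lambda>0$ and $m\in\mathbb R$, the target is

$$
\nu_*=Z^{-1}e^{-V}\nu_{\rm B},\qquad V=\lambda\int{:}\phi^4{:}+b\int\phi^2,\qquad b=m+48\lambda^2\int\Gamma(0,y)^3dy. \tag{1}
$$

This is the standard lattice approximation of $\Phi^4_3$ [7–9]. Large negative $m$ gives two deep wells. We write $\mathbb E$ and $\|\cdot\|_p$ for expectations and $L^p$ norms under $\nu_*$. Constants $C,c>0$ may depend on $\lambda$, $m$ and $p$. They never depend on $J$ or $K$, and depend on $L$ only where stated.

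*Acceptance rate.* An independent proposal $\hat\nu$ with density $\hat\rho$ has stationary Metropolis–Hastings acceptance rate

$$
\mathrm{acc}(\hat\nu)=\iint\min\big[\rho_*(\phi)\hat\rho(\phi'),\ \rho_*(\phi')\hat\rho(\phi)\big]\,d\phi\,d\phi' ,
$$

where $\rho_*$ is the target density. The integrand is at least the product of $\min(\rho_*,\hat\rho)$ at $\phi$ and at $\phi'$. The integral is at most $\nu_*(E^c)+\hat\nu(E)$ for any event $E$. Hence

$$
\big(1-\mathrm{TV}(\nu_*,\hat\nu)\big)^2\le \mathrm{acc}(\hat\nu)\le 1-\mathrm{TV}(\nu_*,\hat\nu). \tag{2}
$$

*Wavelet coordinates.* Let $(\psi_\alpha)$ be the orthonormal Meyer basis of Appendix A. Each index has a scale $|\alpha|\in\{0,\dots,J\}$ and a center $z_\alpha$. Scale $0$ has $L^3$ elements. Scale $k\ge1$ has seven orientations, each with centers on the grid of spacing $2^{1-k}$. We write

$$
\phi=\sum_\alpha\xi_\alpha u_\alpha,\qquad u_\alpha=\Gamma^{1/2}\psi_\alpha,\qquad \phi_k=\sum_{|\alpha|\le k}\xi_\alpha u_\alpha. \tag{3}
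$$

Under $\nu_{\rm B}$ the $\xi_\alpha$ are independent standard normal variables.

The interaction perturbs a variable of scale $k$ by about $2^{-k}$, which costs about $2^{-2k}$ in KL divergence. There are about $2^{3k}$ such variables per unit volume, so these perturbations cannot be ignored.

**Proposition 1.** *If the variables of scale $J$ are independent standard normals under $\hat\nu$, then $\mathrm{acc}(\hat\nu)\le CJ2^{-J}$.*

The same count suggests a remedy. Correcting each variable to first order should leave an error near $2^{-2k}$, and $\sum_k2^{3k}2^{-4k}$ converges. The difficulty is to justify this under $\nu_*$ at arbitrary coupling, with an invertible map.

## III. MCMC Sampling with a Cubic Flow

### A. The map

For $k\ge1$, let $d_k$ be the smallest power of two with $d_k\ge\min(k^2,2^{k-1}L)$. Two indices of scale $k$ belong to the same *layer* if they have the same orientation and their centers differ by an element of $d_k2^{1-k}\mathbb Z^3$. Scale $0$ forms one layer. Order the layers by increasing scale, and arbitrarily within a scale. There are $O(J^7)$ of them.

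Let $\varphi_\alpha$ be the sum of $\xi_\beta u_\beta$ over all layers before that of $\alpha$. The map from the field to the latent variables is

$$
\boxed{\ \eta_\alpha=\xi_\alpha+s_\alpha,\qquad s_\alpha=\lambda\sum_{r=1}^4\binom4rH_{r-1}(\xi_\alpha)\int u_\alpha^r\;{:}\varphi_\alpha^{4-r}{:}\ } \tag{4}
$$

Let a prime denote $\partial/\partial\xi_\alpha$, and let $\sigma_\alpha^2(x)$ be the variance of $\varphi_\alpha(x)$ under $\nu_{\rm B}$. Then

$$
s_\alpha'=\lambda\int u_\alpha^2\big[6\varphi_\alpha^2+8\varphi_\alpha\xi_\alpha u_\alpha+3\xi_\alpha^2u_\alpha^2\big]-\lambda\int u_\alpha^2\big[6\sigma_\alpha^2+3u_\alpha^2\big]. \tag{5}
$$

The first bracket is nonnegative because $8^2<4\cdot6\cdot3$. The second integral is deterministic and is $O(2^{-|\alpha|})$ by Eq. (A2). So there is $K_0\ge1$, depending only on $\lambda$, such that

$$
1+s_\alpha'\ge\tfrac12\qquad\text{for every configuration, whenever }|\alpha|>K_0 .
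$$

Fix $K\ge K_0$. Split $\xi=(v,w)$ into the *coarse* variables $v$, of scale at most $K$, and the *fine* variables $w$. If $K\ge J$, all variables are coarse.

The flow $T$ takes a sample of $\nu_{\rm B}$ with coordinates $\eta$. It first produces $v$ from the coarse part of $\eta$, using any chosen flow, with density $\hat\rho_K$. It then solves the cubic equations (4) layer by layer. The resulting proposal $\hat\nu$ has density

$$
\hat\rho(v,w)=\hat\rho_K(v)\,q(w|v),\qquad q=\prod_{|\alpha|>K}q_\alpha,\qquad q_\alpha=\frac{1+s_\alpha'}{\sqrt{2\pi}}\,e^{-(\xi_\alpha+s_\alpha)^2/2}. \tag{6}
$$

The $u_\alpha$ in a layer are translates of one function. The integrals in Eq. (4) and the updates of $\varphi_\alpha$ and $\sigma_\alpha^2$ therefore take a bounded number of fast Fourier transforms per layer. Sampling or evaluating $q$ costs $O(N\log^8N)$ operations, counting real arithmetic, elementary functions and normal draws at unit cost.

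### B. Map training

Let $\rho_K$ be the density of $v$ under $\nu_*$. The forward KL objective used in Ref. [4] splits exactly:

$$
D_{\rm KL}(\nu_*\|\hat\nu)=D_{\rm KL}(\rho_K\|\hat\rho_K)+\mathbb E\,D_K,\qquad D_K(v)=D_{\rm KL}\big(\rho_*(\cdot|v)\,\big\|\,q(\cdot|v)\big). \tag{7}
$$

Training affects only the first term, a problem in at most $(2^KL)^3$ dimensions. The second term is the error of the explicit layers.

## IV. Mesh-Independent Convergence

### A. Accuracy of the flow

Let $\gamma_K$ be the standard normal density of the coarse variables.

**Theorem 2.** *Let $\lambda>0$, $m\in\mathbb R$ and $1\le p<\infty$. There is $C=C(\lambda,m,p)$ such that, for all $L$, $J$ and $K\ge K_0$,*

$$
\|D_K\|_p\le C\,L^3K^22^{-K}, \tag{8}
$$

$$
\big\|\,|\nabla\log(\rho_K/\gamma_K)|^2\big\|_p\le C\,L^32^{3K}. \tag{9}
$$

We call the proposal with $K=K_0$ and $\hat\rho_K=\gamma_K$ the *untrained flow* $\hat\nu_0$.

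**Corollary 3.** *Uniformly in the mesh, $D_{\rm KL}(\nu_*\|\hat\nu_0)\le CL^3$ and $\mathrm{acc}(\hat\nu_0)\ge\frac14e^{-CL^3}$. For any $K\ge K_0$ and any coarse model,*

$$
\mathrm{acc}(\hat\nu)\ge1-2\,\mathrm{TV}(\rho_K,\hat\rho_K)-CL^{3/2}K2^{-K/2}. \tag{10}
$$

*Proof.* The Gaussian log-Sobolev inequality and Eq. (9) bound $D_{\rm KL}(\rho_{K_0}\|\gamma_{K_0})$ by $CL^3$. Now use Eqs. (7), (8) and (2), with the Bretagnolle–Huber inequality $1-\mathrm{TV}\ge\frac12e^{-D_{\rm KL}}$. Eq. (10) follows from Eq. (2) and Pinsker's inequality, which gives $\mathrm{TV}(\nu_*,\hat\nu)\le\mathrm{TV}(\rho_K,\hat\rho_K)+\mathbb E\sqrt{D_K/2}$. ∎

Theorem 2 rests on one estimate. Let $\mathcal F_k$ be generated by the variables of scale at most $k$, and define

$$
f_k(x)=\mathbb E\big[4\lambda\,{:}\phi^3(x){:}+2b\,\phi(x)\ \big|\ \mathcal F_k\big],\qquad W_k(x)=4\lambda\,{:}\phi_k^3(x){:}\,.
$$

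Thus $f_k$ is the exact interaction force after the finer scales have been averaged out. Appendix C proves that

$$
\sup_x\|f_k(x)-W_k(x)\|_p\le C(k+1)2^{k/2},\qquad 0\le k\le J. \tag{11}
$$

The natural size of $W_k$ is $2^{3k/2}$, so this gains almost a factor $2^{-k}$, although $b$ diverges as $J\to\infty$.

### B. Combining local moves with the flow

The untrained flow gives a good starting point. Local moves of the coarse variables can then reduce the error, provided that the fine variables are regenerated at each move.

**Algorithm 1** (parameters $K$, $t_0$, $t$).

1. Draw $t_0$ independent samples from $\hat\nu_0$. Keep the one with the largest weight $d\nu_*/d\hat\nu_0$.
2. Repeat the following $t$ times. With probability $\frac12$, stay at the current state $(v,w)$. Otherwise set $v'=v+2^{-4K}\zeta$ with $\zeta$ standard normal, draw $w'\sim q(\cdot|v')$, and accept with probability
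$$\min\left[1,\ \frac{\rho_*(v',w')\,q(w|v)}{\rho_*(v,w)\,q(w'|v')}\right].$$

Neither step requires $Z$.

**Theorem 4.** *Fix $\lambda>0$, $m\in\mathbb R$ and $L$. For each $\varepsilon\in(0,\frac12)$ there are parameters, independent of the mesh, for which the output of Algorithm 1 is within $\varepsilon$ of $\nu_*$ in total variation. The cost is at most $C(\lambda,m,L)\,\varepsilon^{-53}N\log^8N$.*

The proof is in Appendix E. We have not optimized the exponents.

### C. Scalability: model size, external fields and the continuum

In this subsection $L$ is fixed.

*Model size.* For fixed $K$ and all $J\ge K$, Eq. (9) and the moment bounds of Appendices B and C show that the functions $\sqrt{\rho_K}$ are bounded in $H^1$ and that the $\rho_K$ are tight. By Rellich's theorem, the $\rho_K$ form a relatively compact set in total variation. Any model class that is dense in total variation therefore contains a finite subclass which approximates all of them to a given accuracy. By Eq. (10), any acceptance rate below one is attained by coarse models whose size does not depend on the mesh.

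*External fields.* Multiplying $\nu_*$ by a function of $v$ does not change $\rho_*(w|v)$. For the tilted measure $\nu'$, the explicit layers thus have error at most $\|d\nu'/d\nu_*\|_2\|D_K\|_2$. For a term $h\int\phi$ in the energy, the first factor is bounded uniformly in $J$, because $\int\phi$ is symmetric and uniformly sub-Gaussian (Appendices B and C). The same layers therefore serve when the two wells have unequal weights.

*The continuum.* The laws of $(\xi_\alpha)$ are tight as $J\to\infty$, and their limit points are the $\Phi^4_3$ measures in wavelet coordinates. Each $u_\alpha$ is a trigonometric polynomial of bounded degree whose coefficients converge. The coefficients in Eq. (4) therefore converge and define a continuum flow $T_\infty$, the limit of the untrained flows. Lower semicontinuity of the KL divergence, applied to finite-dimensional marginals, gives

$$D_{\rm KL}\big(\nu_\infty\,\|\,T_{\infty\sharp}\nu_{\rm B}\big)\le CL^3$$

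for every limit point $\nu_\infty$. So $\Phi^4_3$ has a density with respect to an explicit invertible image of the free field.

## V. Conclusions

### A. Connections and Differences with Previous Works

Mesh-independent MCMC is well understood for suitable targets that have a density with respect to a Gaussian [10]. For $\Phi^4_3$, the strongest mixing result we know is the uniform log-Sobolev inequality of Bauerschmidt and Dagallier [7]. It gives a relaxation time of order one for the continuous-time Langevin dynamics. In lattice units this is $2^{2J}$ sweeps, or $N^{5/3}$ site updates at fixed volume. We know of no earlier quasi-linear sampler for this measure.

The closest structural result is that of Barashkov and Gubinelli [5]. They show that $\Phi^4_3$ is absolutely continuous with respect to a randomly shifted free field, whose leading shift is cubic. Their shift solves an equation in a continuous scale parameter and is driven by a Brownian path, so it is not an invertible map of the field with a computable density. Eq. (4) supplies such a map, which is what the Metropolis test requires. Transport maps have also been obtained from the exact renormalization flow [11], but they involve the exact effective potential.

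Several ideas used here come from earlier work. Perturbative trivializing maps are due to Lüscher [12], and wavelet expansions of fields to Battle and Federbush [13]. Brydges, Fröhlich and Sokal [8] combined correlation inequalities with Schwinger–Dyson identities. Approximating the effective force and solving backward in scale for the remainder follows Polchinski's method and its recent stochastic versions [14]. Algorithm 1 is a pseudo-marginal scheme, which we analyze through a weak Poincaré inequality [15].

Triangular maps were used for MCMC in Ref. [16]. Multiscale generative models were developed in Refs. [17, 18], and multiscale or few-parameter flows for lattice fields have recently been tested numerically [19].

### B. Outlook and Future Work

The results concern mesh refinement. The error in Eq. (8) is extensive, so Eq. (10) requires $2^K$ to grow slightly faster than $L^3$. Higher-order layers might reduce this requirement. We have not tracked how the constants depend on the barrier height, analyzed gradient training of the coarse model, or tested the flow numerically. In four dimensions the gain $2^{-k}$ per scale disappears, and the argument does not apply.

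## Appendix A: The Wavelet Basis

Fix an even, $2\pi$-periodic Meyer filter $h_0$. It equals $1$ on $[-\pi/3,\pi/3]$, vanishes on $[2\pi/3,4\pi/3]$, and satisfies $h_0(\omega)^2+h_0(\omega+\pi)^2=1$. Choose its transition in the Gevrey class $|h_0^{(n)}|\le C^{n+1}(n!)^{3/2}$. Set

$$h_1(\omega)=e^{-i\omega}h_0(\omega+\pi),\qquad g_k(\omega)=\prod_{j=k+1}^Jh_0(2^{-j}\omega).$$

In the Brillouin zone $|\omega|\le2^J\pi$ we have $g_J=1$, and $g_k(\omega)=h_0(2^{-k-1}\omega)\mathbf 1_{|\omega|\le2^{k+1}\pi}$ for $k<J$.

With $\hat\psi(\omega)=\int\psi(x)e^{-i\omega\cdot x}dx$, the basis functions of scale $0$ and of scale $k\ge1$ have Fourier transforms

$$
e^{-i\omega\cdot z}\prod_{i=1}^3g_0(\omega_i)\qquad\text{and}\qquad 2^{-3(k-1)/2}e^{-i\omega\cdot z}\prod_{i=1}^3h_{e_i}(2^{-k}\omega_i)\,g_k(\omega_i).
$$

Here $z\in\mathbb Z^3$ in the first case. In the second, $z\in2^{1-k}\mathbb Z^3$ and $e\in\{0,1\}^3\setminus\{0\}$. Centers are taken modulo $L$. This is the real orthonormal basis of a conjugate mirror filter bank [20]. The Fourier support at scale $k$ lies in $|\omega|\le C2^k$, and also in $|\omega|\ge c2^k$ if $k\ge1$.

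As a function of $2^{-k}\omega$, the symbol of $2^k\Gamma^{1/2}$ is analytic and bounded in a fixed complex neighborhood of that support, uniformly in $k\le J$. The same holds for the symbol of $2^{-k}\nabla$, where $\nabla$ is the lattice gradient. On the infinite lattice, integrate the Fourier integral by parts $n$ times and optimize over $n$. Periodizing gives

$$
|u_\alpha(x)|+2^{-k}|\nabla u_\alpha(x)|\le C2^{k/2}\exp\big[-c(2^k|x-z_\alpha|)^{2/3}\big],\qquad k=|\alpha|, \tag{A1}
$$

with distances measured on the torus. Consequently

$$
\sum_{|\alpha|=k}|u_\alpha(x)|\le C2^{k/2},\quad \sum_{|\alpha|=k}|u_\alpha(x)-u_\alpha(y)|\le C2^{3k/2}|x-y|,\quad \int|u_\alpha|\le C2^{-5|\alpha|/2}. \tag{A2}
$$

A layer of scale $k\ge1$ with more than one element has $d_k\ge k^2$. Summing over the other indices $\beta$ in the layer of $\alpha$ therefore gives

$$
\int|u_\alpha|\sum_\beta|u_\beta|\le C2^{-2k}e^{-ck^{4/3}}\le C2^{-3k}. \tag{A3}
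$$

Let $\Gamma_j(x,y)=\sum_{|\alpha|>j}u_\alpha(x)u_\alpha(y)$ be the covariance of $\phi-\phi_j$ under $\nu_{\rm B}$. Uniformly in $x$, with integrals over $y$,

$$
\int|\Gamma_j|\le C2^{-2j},\qquad \int\big(\Gamma_j^2+|\Gamma_j|^3|x-y|\big)\le C2^{-j},\qquad \Big|\int(\Gamma^3-\Gamma_j^3)\Big|\le C(j+1). \tag{A4}
$$

To see this, expand each covariance in scales. By Eq. (A1), scale $i$ contributes at most $C2^i\exp[-c(2^i|x-y|)^{2/3}]$. A product of scales $i_1\le\dots\le i_r$, weighted by $|x-y|^t$, then has integral at most $C2^{i_1+\dots+i_r-(3+t)i_r}$. Summing over $i_1>j$ gives the first two bounds. For the third, take $r=3$ and $t=0$. The sum over $i_2,i_3$ is bounded for each $i_1$, and only $i_1\le j$ occurs.

## Appendix B: Moments and Integration by Parts

### 1. Moments

Let $\bar\phi=L^{-3}\int\phi$. We use two known inequalities, valid for the nearest-neighbor even quartic model on a torus with an even number of sites per side.

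- *Gaussian domination* [21]. If $\int g=0$, then $\mathbb E\exp\int g\phi\le\exp\big(\frac12\int g(-\Delta)^{-1}g\big)$.
- *Newman's inequality* [22]. For every $n\ge1$, $\mathbb E\bar\phi^{2n}\le(2n-1)!!\,(\mathbb E\bar\phi^2)^n$.

Let $\xi_\alpha^\perp$ be the coordinates of $\phi-\bar\phi$. Then $\xi_\alpha=\xi^\perp_\alpha+\bar\phi$ at scale $0$, and $\xi_\alpha=\xi_\alpha^\perp$ otherwise. By Gaussian domination, $\xi_\alpha^\perp$ is sub-Gaussian with variance parameter at most

$$L^{-3}\sum_{\omega\ne0}|\hat\psi_\alpha(\omega)|^2\big(1+C|\omega|^{-2}\big)\le C.$$

At scale $0$ this uses the local integrability of $|\omega|^{-2}$ in three dimensions. Put $A=\max(1,\|\bar\phi\|_2)$. With absolute constants,

$$
\|\xi_\alpha^\perp\|_p\le C\sqrt p,\qquad\|\bar\phi\|_p\le CA\sqrt p. \tag{B1}
$$

We prove in Appendix C that $A\le C$.

### 2. A norm on polynomials

Expand a polynomial as $P=\sum_nP_n\prod_\alpha H_{n_\alpha}(\xi_\alpha)$ and define

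$$\|P\|_\star=\sum_n|P_n|\,A^{\sum_{|\alpha|=0}n_\alpha}.$$

All our polynomials have degree at most $6$. On these, $\|\cdot\|_\star$ is equivalent to the same weighted sum of monomial coefficients, with absolute constants. Hence, using Hölder's inequality and Eq. (B1),

$$
\|PP'\|_\star\le C\|P\|_\star\|P'\|_\star,\qquad\|P\|_p\le Cp^{\deg P/2}\|P\|_\star, \tag{B2}
$$

where $C$ is absolute. For linear $X$, the multinomial formula gives $\|{:}X^r{:}\|_\star=\|X\|_\star^r$.

### 3. Integration by parts

Order all indices, compatibly with the order of the layers. For an initial segment $I$, let $\mathbb E_I$ and $\mathbb E^{\rm B}_I$ be the conditional expectations given $(\xi_\alpha)_{\alpha\in I}$ under $\nu_*$ and $\nu_{\rm B}$. The subscript $k$ stands for $I=\{|\alpha|\le k\}$. The operator $\mathbb E_I^{\rm B}$ deletes the Hermite terms that involve a variable outside $I$. In particular $\mathbb E_k^{\rm B}W_J=W_k$.

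Define $G_\beta P$ by keeping the Hermite terms of $P$ whose last variable is $\xi_\beta$, and lowering the degree in $\xi_\beta$ by one. Since $H_n=(\xi-\partial)H_{n-1}$,

$$
P-\mathbb E_I^{\rm B}P=\sum_{\beta\notin I}(\xi_\beta-\partial_\beta)G_\beta P,\qquad \sum_{|\beta|=j}\|G_\beta P\|_\star\le\|\mathbb E_j^{\rm B}P\|_\star. \tag{B3}
$$

The first identity is a discrete Clark–Ocone formula.

The density of $\nu_*$ is proportional to $e^{-|\xi|^2/2-V}$. For $\beta\notin I$ and a polynomial $G$, integration by parts gives $\mathbb E_I[(\xi_\beta-\partial_\beta)G]=-\mathbb E_I[G\,\partial_\beta V]$. Moreover, $G_\beta P$ is $\mathcal F_{|\beta|}$-measurable and $\mathbb E_{|\beta|}\partial_\beta V=\int u_\beta f_{|\beta|}$. We obtain the exact identity

$$
\mathbb E_IP=\mathbb E_I^{\rm B}P-\mathbb E_I\sum_{\beta\notin I}G_\beta P\int u_\beta f_{|\beta|}. \tag{B4}
$$

## Appendix C: The Effective Force

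We prove Eq. (11). Write $r_k=f_k-W_k$. In the first two steps we fix $B\ge1$ and consider scales $k\le J$ with $A\le B2^{k/2}$. Constants there may depend on $B$, but not on $A$. For $j\ge k$, Eq. (A2) gives

$$
\|\phi_j(x)\|_\star\le C2^{j/2},\qquad \|\phi_j(x)-\phi_j(y)\|_\star\le C2^{3j/2}|x-y|,\qquad \|W_j(x)\|_\star\le C2^{3j/2}. \tag{C1}
$$

In particular, $\|\int u_\beta W_j\|_\star\le C2^{-j}$ when $|\beta|=j$.

### 1. Cancellation of the divergence

Fix $x$ and define the polynomial

$$
Q=2b\,\phi(x)-\sum_{|\beta|>k}G_\beta W_J(x)\int u_\beta W_{|\beta|},
$$

which has degree at most $5$. We claim that

$$
\|\mathbb E_j^{\rm B}Q\|_\star\le C(j+1)2^{j/2},\qquad k\le j\le J. \tag{C2}
$$

By Eqs. (B3) and (C1), the terms of scale $i\in(k,j]$ have total norm at most $C2^{3i/2}2^{-i}$. Their sum over $i$ is at most $C2^{j/2}$.

For the terms of scale above $j$, put $V_1=\lambda\int{:}\phi^4{:}$, so that $\int u_\beta W_{|\beta|}=\mathbb E^{\rm B}_{|\beta|}\partial_\beta V_1$. The tower property, Gaussian integration by parts and Eq. (B3) give

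$$
\mathbb E_j^{\rm B}\sum_{|\beta|>j}G_\beta W_J(x)\int u_\beta W_{|\beta|}
=\mathbb E_j^{\rm B}\sum_{|\beta|>j}G_\beta W_J(x)\,\partial_\beta V_1
=\mathbb E_j^{\rm B}\big[(W_J(x)-W_j(x))V_1\big].
$$

Expand the Wick powers of $\phi=\phi_j+(\phi-\phi_j)$. The last expression becomes

$$
4\lambda^2\sum_{r=1}^3r!\binom3r\binom4r\,{:}\phi_j^{3-r}(x){:}\int\Gamma_j(x,y)^r\,{:}\phi_j^{4-r}(y){:}\,dy.
$$

By Eqs. (A4) and (C1), the terms $r=1$ and $r=2$ have norms at most $C2^{5j/2}2^{-2j}$ and $C2^{3j/2}2^{-j}$. In the term $r=3$, replacing $\phi_j(y)$ by $\phi_j(x)$ costs at most $C2^{3j/2}2^{-j}$. Thus, up to a polynomial of norm $C2^{j/2}$,

$$
\mathbb E_j^{\rm B}Q=\Big(2b-96\lambda^2\int\Gamma_j^3\Big)\phi_j(x)=\Big(2m+96\lambda^2\int(\Gamma^3-\Gamma_j^3)\Big)\phi_j(x).
$$

The last bound in Eq. (A4) proves Eq. (C2).

### 2. Induction from fine to coarse scales

Apply Eq. (B4) to $W_J(x)$ and substitute $f_j=W_j+r_j$:

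$$
r_k(x)=\mathbb E_kQ-\mathbb E_k\sum_{|\beta|>k}G_\beta W_J(x)\int u_\beta r_{|\beta|}.
$$

Apply Eq. (B4) again, now to $Q$:

$$
r_k(x)=\mathbb E_k^{\rm B}Q-\mathbb E_k\sum_{|\beta|>k}G_\beta Q\int u_\beta W_{|\beta|}-\mathbb E_k\sum_{|\beta|>k}G_\beta\big(Q+W_J(x)\big)\int u_\beta r_{|\beta|}. \tag{C3}
$$

To absorb the loss in Hölder's inequality, define

$$
\frac1{p_k}=\frac1{2p}\Big(1+\frac1{k+1}\Big),\qquad n_k=2p(k+1)(k+2),\qquad R_k=\sup_x\|r_k(x)\|_{p_k}.
$$

Then $p\le p_k<p_{k+1}<2p$ and $1/p_k=1/n_k+1/p_{k+1}$. We bound the three terms of Eq. (C3) in $L^{p_k}$, using Eqs. (B2), (B3) and (C2).

- The first is at most $C(k+1)2^{k/2}$.
- The second is at most $C\sum_{j>k}(j+1)2^{j/2}2^{-j}\le C$.
- In the third, the polynomials $G_\beta(Q+W_J(x))$ have degree at most $4$. Their $L^{n_k}$ norms, summed over scale $j$, are at most $Cn_k^22^{3j/2}$. Each multiplies a variable whose $L^{p_{k+1}}$ norm is at most $C2^{-5j/2}R_j$.

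Consequently

$$
R_k\le C_1(k+1)2^{k/2}+C_1(k+1)^4\sum_{j=k+1}^J2^{-j}R_j. \tag{C4}
$$

For $k=J$ the sum is empty. If $R_j\le2C_1(j+1)2^{j/2}$ for all $j>k$, the last term is at most $CC_1^2(k+1)^52^{-k/2}$. This is smaller than the first term once $k\ge k_1$, where $k_1$ depends only on $C_1$. Descending induction proves the bound down to $k_1$. At most $k_1$ further applications of Eq. (C4) change only the constant. Hence Eq. (11) holds whenever $A\le B2^{k/2}$.

### 3. The spatial mean

It remains to bound $A$. We may assume $A=\|\bar\phi\|_2$. Let bars denote spatial averages. Integration by parts along constant shifts of $\phi$ gives $\mathbb E\bar\phi^2+\mathbb E[\bar\phi\bar f_J]=L^{-3}$. Since $\bar\phi$ is $\mathcal F_0$-measurable, it follows that

$$\mathbb E[\bar\phi\,\bar W_k]+\mathbb E[\bar\phi\,\bar r_k]\le1\qquad\text{for every }k\le J.$$

By Eqs. (A2) and (B1), $\|\phi_k(x)-\bar\phi\|_4\le C2^{k/2}$, and the Gaussian variance of $\phi_k(x)$ is at most $C2^k$. Both constants are absolute. Young's inequality gives

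$$\bar\phi\,{:}\phi_k^3{:}\ \ge\tfrac12\bar\phi^4-C(\phi_k-\bar\phi)^4-C2^{2k}.$$

Therefore $\mathbb E[\bar\phi\bar W_k]\ge2\lambda A^4-C_0\lambda2^{2k}$, with $C_0$ absolute.

Choose $B\ge1$ with $B^4\ge4C_0$, and suppose $A>B$. Let $k$ be the least integer with $A\le B2^{k/2}$. Then $2^{2k}<4A^4/B^4$, so $C_02^{2k}\le A^4$.

- If $k\le J$, step 2 applies and gives $\lambda A^4\le1+CA(k+1)2^{k/2}\le1+CA^2\log(2A)$.
- If $k>J$, use scale $J$ instead. There $r_J=2b\phi$ and $b\ge m$, so $\lambda A^4\le1+2|m|A^2$.

In every case $A\le C(\lambda,m)$. Applying step 2 with $B$ equal to this bound proves Eq. (11) for all $k$. ∎

From now on Eq. (C1) holds at every scale, and

$$
\|f_k(x)\|_p\le C2^{3k/2},\qquad\Big\|\int u_\beta f_{|\beta|}\Big\|_p\le C2^{-|\beta|}. \tag{C5}
$$

## Appendix D: Accuracy of the Proposals

In this appendix $O(\cdot)$ denotes a bound in $L^p(\nu_*)$, for any fixed finite $p$.

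### 1. Proof of Theorem 2

Fix $\alpha$ of scale $k\ge1$, and put

$$t_\alpha=4\lambda\int u_\alpha\,{:}(\varphi_\alpha+\xi_\alpha u_\alpha)^3{:}\,.$$

*Score of the target.* Let $\rho_\alpha$ be the conditional density of $\xi_\alpha$ given all earlier variables, and let $I=\{\beta\le\alpha\}$. Differentiating the marginal density gives

$$-(\log\rho_\alpha)'=\xi_\alpha+\mathbb E_I\,\partial_\alpha V.$$

Set $P=\int u_\alpha W_k$. By Eqs. (11) and (A2), $\mathbb E_I\partial_\alpha V=\mathbb E_IP+O(k2^{-2k})$.

We have $\|P\|_\star\le C2^{-k}$, and only indices of scale $k$ contribute when Eq. (B4) is applied to $P$. By Eq. (C5), $\mathbb E_IP=\mathbb E_I^{\rm B}P+O(2^{-2k})$.

Finally, $\mathbb E_I^{\rm B}P=4\lambda\int u_\alpha\,{:}(\varphi_\alpha+\xi_\alpha u_\alpha+\chi)^3{:}$, where $\chi$ is the sum of $\xi_\beta u_\beta$ over the earlier indices in the layer of $\alpha$. By Eq. (A3), the terms containing $\chi$ have norm at most

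$$C2^k\int|u_\alpha(x)|\,\|\chi(x)\|_\star\,dx\le C2^{-2k}.$$

Altogether,

$$
\mathbb E_I\,\partial_\alpha V=t_\alpha+O(k2^{-2k}). \tag{D1}
$$

*Score of the proposal.* Let $k>K$, and drop the index $\alpha$ from $\xi$, $s$, $u$ and $\varphi$. By Eq. (4),

$$\xi s-s'=\lambda\int\big({:}(\varphi+\xi u)^4{:}-{:}\varphi^4{:}\big).$$

Differentiating gives $s+\xi s'-s''=t_\alpha$. Eq. (6) then yields

$$
-(\log q_\alpha)'=(\xi+s)(1+s')-\frac{s''}{1+s'}=\xi+t_\alpha+ss'+\frac{s's''}{1+s'}.
$$

By Eqs. (A2) and (B2), each of $s,s',s''$ is $O(2^{-k})$. Also $1+s'\ge\frac12$. Comparing with Eq. (D1),

$$
\big(\log(\rho_\alpha/q_\alpha)\big)'=O(k2^{-2k}). \tag{D2}
$$

*Summation.* For fixed earlier variables, $q_\alpha$ is the image of a standard normal under a $2$-Lipschitz map. The Gaussian log-Sobolev inequality therefore gives

$$D_{\rm KL}(\rho_\alpha\|q_\alpha)\le2\int_{\mathbb R}\big|(\log(\rho_\alpha/q_\alpha))'\big|^2\rho_\alpha\,d\xi_\alpha.$$

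By the chain rule for the KL divergence,

$$D_K\le2\sum_{|\alpha|>K}\mathbb E_K\big|(\log(\rho_\alpha/q_\alpha))'\big|^2.$$

Scale $k$ has at most $L^32^{3k}$ indices. Using Eq. (D2) in $L^{2p}$,

$$\|D_K\|_p\le CL^3\sum_{k>K}2^{3k}k^22^{-4k}\le CL^3K^22^{-K}.$$

This is Eq. (8).

For Eq. (9) we may assume $K\le J$. Then $\partial_\alpha\log(\rho_K/\gamma_K)=-\int u_\alpha f_K$. Since $\Gamma\le1$ as an operator, Bessel's inequality gives $|\nabla\log(\rho_K/\gamma_K)|^2\le\int f_K^2$. Now apply Eq. (C5). ∎

### 2. Proof of Proposition 1

Let $Y=\sum_{|\alpha|=J}H_4(\xi_\alpha)$. Under $\hat\nu$ it has mean zero and variance at most $24N$.

Under $\nu_*$, integration by parts and Eq. (D1) give

$$\mathbb E_{<\alpha}H_4(\xi_\alpha)=-\mathbb E_{<\alpha}\big[H_3(\xi_\alpha)t_\alpha\big]+O(J2^{-2J}).$$

Since $\|H_3(\xi_\alpha)t_\alpha\|_\star\le C2^{-J}$, Eqs. (B4) and (C5) let us replace the expectation on the right by the Gaussian one, at a cost $O(2^{-2J})$. The Gaussian expectation equals $24\lambda\int u_\alpha^4$.

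We have $\int u_\alpha^2\ge c2^{-2J}$, because $\Gamma\ge c2^{-2J}$. Hölder's inequality and Eq. (A2) give

$$\int u_\alpha^4\ge\Big(\int u_\alpha^2\Big)^3\Big(\int|u_\alpha|\Big)^{-2}\ge c2^{-J}.$$

Thus $Y=-y+M+O(NJ2^{-2J})$ under $\nu_*$. Here $y\ge cN2^{-J}$ is deterministic, and $M$ is a sum of martingale differences with $\mathbb EM^2\le CN$.

Let $E=\{Y\le-y/2\}$. The Chebyshev and Markov inequalities, with $N\ge2^{3J}$, give $\nu_*(E^c)+\hat\nu(E)\le CJ2^{-J}$. Eq. (2) completes the proof. ∎

## Appendix E: Convergence Analysis of Algorithm 1

Constants may now depend on $L$. We use the following consequence of the main theorem of Ref. [7]. If the susceptibility $L^3\mathbb E\bar\phi^2$ of the measures (1) is bounded uniformly in $J$, then

$$\mathrm{Var}_{\nu_*}F\le C\,\mathbb E\int|\delta F/\delta\phi|^2$$

uniformly in $J$, where $\delta F/\delta\phi$ is the gradient for the inner product $\int fg$. Appendix C verifies the hypothesis. Since $\delta\xi_\alpha/\delta\phi=(1-\Delta)^{1/2}\psi_\alpha$, and the coarse wavelets have frequencies at most $C2^K$,

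$$
\mathrm{Var}_{\rho_K}F\le C2^{2K}\,\mathbb E|\nabla_vF|^2. \tag{E1}
$$

*Typical moves.* Put $\tau=2^{-4K}$. Let $\mu_v=\min(\rho_*(\cdot|v),q(\cdot|v))$ and let $\theta(v)>0$ be its mass, with $\theta=1$ if there are no fine variables. By Pinsker's inequality and Eq. (8), for $p=1$ and $p=12$,

$$
\mathbb E(1-\theta)\le CK2^{-K/2},\qquad \nu_*(\theta<\tfrac12)\le C2^{-11K}. \tag{E2}
$$

For a fixed vector $h$, Eqs. (9) and (B1) give

$$
\big\|\rho_K^{1/11}(\cdot+h)-\rho_K^{1/11}\big\|_{L^{11}(dv)}\le\tfrac1{11}|h|\,\|\nabla\log\rho_K\|_{11}\le C|h|2^{3K/2}.
$$

So the set where $\rho_K(v+h)<\frac12\rho_K(v)$ has probability at most $(C|h|2^{3K/2})^{11}$.

Now draw $v\sim\rho_K$ and set $v'=v+\tau\zeta$. Call the pair *good* if $\theta(v)\ge\frac12$, $\theta(v')\ge\frac12$ and $\rho_K(v')\ge\frac12\rho_K(v)$. Since $|\zeta|$ has $L^{11}$ norm at most $C2^{3K/2}$, the last condition fails with probability at most $C2^{-11K}$. The probability that it holds while $\theta(v')<\frac12$ is at most $2\nu_*(\theta<\frac12)$. Hence the pair is good except with probability $C2^{-11K}$.

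*A weak Poincaré inequality.* Let $\pi$ be the kernel of step 2 and $\mathcal E(g)=\mathbb E[g(g-\pi g)]$. For $0\le g\le1$, let $\bar g(v)$ and $\kappa(v)$ be the mean and variance of $g(v,\cdot)$ under $\mu_v/\theta(v)$. The Metropolis flux satisfies

$$
\min\big[\rho_*(v,w)q(w'|v'),\ \rho_*(v',w')q(w|v)\big]\ge\min[\rho_K(v),\rho_K(v')]\,\mu_v(w)\mu_{v'}(w').
$$

Multiply by $(g(v,w)-g(v',w'))^2$ and by the density of the coarse step, and integrate over $w$, $w'$ and good pairs. This gives

$$
S:=\mathbb E\big[(\bar g(v)-\bar g(v'))^2+\kappa(v)\big]\le32\,\mathcal E(g)+C2^{-11K}.
$$

Let $\tilde g(v)$ be the average of $\bar g(v+\tau\zeta)$ over $\zeta$. Its gradient is the average of $\tau^{-1}\zeta\,[\bar g(v+\tau\zeta)-\bar g(v)]$. By the Jensen and Bessel inequalities and the definition of $\mu_v$,

$$
\mathbb E(\bar g-\tilde g)^2\le S,\qquad\mathbb E|\nabla\tilde g|^2\le\tau^{-2}S,\qquad\mathbb E(g-\bar g)^2\le S+\mathbb E(1-\theta).
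$$

Apply Eq. (E1) to $\tilde g$ and use Eq. (E2):

$$
\mathrm{Var}_{\nu_*}g\le C2^{10K}\mathcal E(g)+CK2^{-K/2}. \tag{E3}
$$

The kernel is lazy and reversible, so $\mathcal E(g)\le\mathrm{Var}\,g-\mathrm{Var}\,\pi g$. Some $i<t$ therefore has $\mathcal E(\pi^ig)\le1/t$. Since the variance decreases along the iteration,

$$
\mathrm{Var}_{\nu_*}\pi^tg\le C2^{10K}/t+CK2^{-K/2}. \tag{E4}
$$

*Initialization.* The event $E=\{d\nu_*/d\hat\nu_0\ge\frac12\}$ has $\nu_*(E)\ge\frac12$. By data processing,

$$\nu_*(E)\log\frac1{\hat\nu_0(E)}\le D_{\rm KL}(\nu_*\|\hat\nu_0)+\log2,$$

so Corollary 3 gives $\hat\nu_0(E)\ge c$.

The output of step 1 lies outside $E$ with probability at most $e^{-ct_0}$. Its law is at most $t_0\hat\nu_0$, hence at most $2t_0\nu_*$ on $E$. The restriction of that law to $E$ is therefore $2t_0\,g\,\nu_*$ for some $0\le g\le1$. By reversibility and Eq. (E4), the final total variation error is at most

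$$
e^{-ct_0}+Ct_0\big(2^{10K}/t+K2^{-K/2}\big)^{1/2}.
$$

This is below $\varepsilon$ for $t_0\asymp\log(1/\varepsilon)$, $2^K\asymp\varepsilon^{-5}$ and $t\asymp\varepsilon^{-53}$, with large enough constants chosen in that order. Each of the $t_0+t$ proposals costs $O(N\log^8N)$. This proves Theorem 4. ∎
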